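# Resisting Two Colluders Costs as Much as Privacy in Large Games with Type-Dependent Actions

Claude

*Autonomous unpublished manuscript*

## Abstract

A mediator collects the types of $n$ players and recommends actions that form an approximate correlated equilibrium. If each player has few actions and affects any other's payoff by at most $1/n$, joint differential privacy gives a mediator whose equilibrium error and incentive error are both about $n^{-1/4}$. We show that the exponent $1/4$ is optimal among all mediators, private or not, that resist coalitions of two players. It is also optimal among mediators that tolerate one faulty player. The result concerns games in which each player has at most two actions, determined by her type and drawn from a very large finite universe. It holds even when types are verifiable and computation is unlimited. More generally, for influence $\gamma\in[1/n,1/\sqrt n]$ and coalitions of size $2\le f\le 2\gamma n$, the optimal error in these games is $\min\{1,(f\gamma\sqrt n)^{1/2}\}$, up to a factor $n^{o(1)}$.

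## 1 Introduction

Differential privacy gives mechanism design a general source of incentives. If a report barely changes the distribution of what others are told, then it barely changes anyone's payoff. Kearns, Pai, Roth and Ullman [10] used this idea to build recommender mechanisms for large games. Stronger privacy makes the recommended equilibrium less accurate, and balancing the two errors gives the rate $\tilde O(n^{-1/4})$.

Privacy appears to be far more than the application needs. Take their example of a navigation service. Privacy requires that an observer who sees all the other drivers' directions be unable to detect one driver's report. The drivers themselves care only about travel times, which are insensitive to any individual route. A report that reroutes a few cars may be easy to detect and yet matter to nobody. One might therefore expect a mediator that gives up privacy to be much more accurate. The lower bound in [10] leaves this open: it is roughly $n^{-1/2}$, and it applies only to private mechanisms.

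We show that giving up privacy does not improve the exponent, provided the mediator retains even minimal robustness to collusion or faults. We construct games in which equilibrium play amplifies the effect of a report until it is visible in payoffs.

### 1.1 Overview of Model and Results

A player's type specifies her utility function and a menu of at most two actions, much as a driver's endpoints determine her possible routes. The game is *$\gamma$-sensitive* if one player's action changes another's payoff by at most $\gamma$. A player may report her type or opt out. She cannot lie, which only strengthens a lower bound.

A mediator is *$\alpha$-accurate* if, when everyone participates, its recommendations form an $\alpha$-approximate coarse correlated equilibrium. It is *$(f,\eta)$-robust* if it has **at least one** of the following properties.

- **(a) Resilience.** Here $f\ge2$, and no member of a coalition of at most $f$ players can gain more than $\eta$ from a joint deviation.
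- **(b) Immunity.** No deviation by at most $f$ players costs any other player more than $\eta$.
- **(c) Resilience while ignoring externalities.** The guarantee in (a) holds, with $f=1$ allowed, and the mediator ignores the part of each utility function that does not depend on the player's own action.

Mediators computed from regrets or best responses ignore externalities in this sense. For them, our bound applies already to deviations by a single player.

**Theorem 1 (Lower Bound).** *Fix $c\in(0,1/2]$ and let $n$ be sufficiently large in terms of $c$. Let $1/n\le\gamma\le1/\sqrt n$ and $0<\alpha\le n^{-c}$. There is a finite $\gamma$-sensitive $n$-player game, with type-dependent menus of at most two actions, in which every $\alpha$-accurate, $(f,\eta)$-robust mediator has*

$$\eta> n^{-c}\min\left\{1,\ \frac{f\gamma\sqrt n}{\alpha},\ \frac{f\gamma^3n^2}{\alpha^3}\right\}.$$

The noisy no-regret method of [10] gives all three properties at once, with $\alpha,\eta=O((f\gamma\sqrt n)^{1/2})$; see Proposition 3. Let $\mathrm{err}(n,\gamma,f)$ be the infimum of those $x$ for which every game of the above kind has an $x$-accurate, $(f,x)$-robust mediator.

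**Corollary 2 (Optimal Error).** *Let $1/n\le\gamma\le1/\sqrt n$. If $f\le2\gamma n$, or if $\gamma\ge n^{-3/4}$, then*

$$\mathrm{err}(n,\gamma,f)=n^{\pm o(1)}\min\{1,(f\gamma\sqrt n)^{1/2}\}.$$

*In particular, $\mathrm{err}(n,1/n,2)=n^{-1/4\pm o(1)}$. The same holds if any one of (a), (b), (c) is required specifically.*

Three cases are not settled here.

1. Our hard game needs a very large universe of actions. We prove nothing for a small action set common to all types.
2. We do not cover mediators that only deter single players and tailor their recommendations to reported externalities.
3. For large coalitions at $\gamma=1/n$, the lower bound $(f/n)^{1/4}n^{-o(1)}$ does not match the upper bound.

### 1.2 Related Work and Discussion

**Privacy and Mechanism Design.** McSherry and Talwar [12] observed that privacy implies approximate truthfulness and resistance to collusion. Pai and Roth [14] survey the area, including the $n^{-1/4}$ rate of [10]. Our model is the strong mediator of Kearns, Pai, Rogers, Roth and Ullman [11], who also allow action sets to depend on types. They note that more exact equilibria would require substantially different techniques. For robust mediators in our class of games, Theorem 1 rules out every technique. Better rates are known under additional structure: Cummings, Kearns, Roth and Wu [4] obtain roughly $n^{-1/3}$ in aggregative games of fixed dimension.

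**Robustness and Sensitivity.** Resilience and immunity are taken from Abraham, Dolev, Gonen and Halpern [1]. Gradwohl and Reingold [9] study fault tolerance of equilibria in large games. Here a fault can also change which equilibrium is selected. Fleming and Yoshida [8] prove sensitivity lower bounds for approximation algorithms by different methods.

**Metric Geometry.** We borrow the mod-2 covering construction of Arzhantseva, Guentner and Špakula [2], which Ostrovskii [13] used to embed graphs of large girth into $\ell_1$. Our averaging over edges is a quantitative form of the non-amenability of such graphs; see Willett [16]. Our encodings are a graph analogue of random Fourier features [15]. We make decoding insensitive by using Hamming distance to an output, as in the inverse sensitivity mechanism [3]. The use of players whose actions publish data comes from the lower bound of [10].

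## 2 Model & Preliminaries

Player $i$ has a finite universe of actions $\mathcal A_i$ and a finite set of types. A type specifies a *menu* $A_i\subseteq\mathcal A_i$ of size one or two, and a utility function $u_i:\prod_j\mathcal A_j\to[0,1]$. A player always acts from her true menu.

**Definition 1 (Sensitivity).** The game is $\gamma$-sensitive if, for every type of every player $i$, changing the action of one player $j\ne i$ within $\mathcal A_j$ changes $u_i$ by at most $\gamma$.

A *mediator* $\mathcal M$ receives from each player her type or the symbol $\bot$. It draws a recommendation for each participant from that participant's menu.

**Definition 2 (Accuracy).** $\mathcal M$ is $\alpha$-accurate if, for every full type profile $t$, every player $i$ and every $b\in A_i$,

$$\mathbb E_{a\sim\mathcal M(t)}[u_i(b,a_{-i})-u_i(a)]\le\alpha .$$

No accuracy is required when someone opts out.

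In a *deviation by $F$*, each member of $F$ either participates and obeys, or sends $\bot$ and plays a fixed action. Everyone else participates and obeys. Gains and losses are measured in expectation, relative to full participation and obedience. Properties (a), (b) and (c) are required at every type profile. Formally, $\mathcal M$ *ignores externalities* if $\mathcal M(t)=\mathcal M(t')$ whenever the full profiles $t,t'$ have the same menus and each difference $u_i-u_i'$ is independent of $a_i$.

A mechanism that is robust to false reports can treat $\bot$ as a default type. The lower bound therefore covers such mechanisms too.

### 2.1 The Upper Bound

For completeness we give a Gaussian version of the mechanism in [10]. We claim no novelty for it.

**Proposition 3.** *Let $x=f\gamma\sqrt n\le1$. Every $\gamma$-sensitive game with menus of size at most two has a $\sqrt{2x}$-accurate mediator that ignores externalities, and that is resilient and immune to $f$ players with $\eta=5\sqrt x$.*

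*Proof.* Replace each $\bot$ by a default type, and regard a singleton menu as two identical actions. Each player keeps a probability in $[0,1]$ for her first action, initially $1/2$. The mediator runs $T=\lceil1/x\rceil$ rounds. In each round it computes each player's payoff difference between her two actions, against the others' current mixed strategies. It adds independent $N(0,1)$ noise and takes a projected gradient step of size $1/\sqrt{2T}$. Finally, it recommends actions sampled from a uniformly random round.

The noisy gradients are unbiased and have second moment at most $2$. Online gradient ascent [17] therefore has expected regret at most $\sqrt{2T}$ against each fixed action. So the accuracy is $\sqrt{2/T}\le\sqrt{2x}$.

Now change the reports of at most $f$ players and fix their noise. Condition on the remaining players' earlier noisy gradients. Their strategies then agree in the two runs, so their next gradients differ by at most $2f\gamma$. The chain rule bounds the KL divergence of their transcripts by $2nTf^2\gamma^2$. By Pinsker's inequality, their recommendations change by at most $f\gamma\sqrt{nT}\le\sqrt{2x}$ in total variation.

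Replacing the deviators' actions by fixed ones in both runs costs at most $2f\gamma$. An obedient player's payoff thus changes by at most $\sqrt{2x}+2f\gamma$. A player who opts out gains at most this amount plus the accuracy. The total is at most $5\sqrt x$. ∎

## 3 Reading a Position from Noisy Actions

The hard type profiles correspond to the vertices of a graph of large girth. The game has several layers of players, and each layer encodes the current vertex more finely than the last. This section constructs the encodings and studies what can be read from a corrupted one.

### 3.1 Parameters and the Graph

Fix $c,n,\gamma,\alpha$ as in Theorem 1. All asymptotic notation is for $n\to\infty$ and is uniform in everything except $c$. Put

$$s=\lfloor n^{c/20}\rfloor,\qquad K=\gamma n/\alpha,\qquad W=\min\{\sqrt n,K^2\},\qquad \rho=\gamma W/\alpha .$$

The goal is to show $\eta>n^{-c}\min\{1,f\rho\}$.

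Let $L$ be the largest integer with $s^{L+8}\le W$. Since $s^{20}\le W\le\sqrt n$, we have $12\le L=O(1)$. Define

$$N=\Big\lfloor \frac n{4L}\Big\rfloor,\quad \Delta=s^4,\quad R=s^{L-1},\quad Q=s^{L+3},\quad r=R\Big\lceil\frac{s\alpha}{\gamma R}\Big\rceil,\quad \lambda=\frac{sr}{R}.$$

There will be $L$ layers of $N$ players. The graph will have degree $\Delta$, and crossing an edge will change $\lambda$ data players' types.

For $1\le \ell\le L$, let $M_\ell=s^{L+1-\ell}$ and $\omega_\ell=2\pi/M_\ell$. Each layer has a short and a long length scale:

$$d_\ell=M_\ell/s^2,\quad D_\ell=M_\ell^2/s^3\quad(\ell<L),\qquad d_L=D_L=1 .$$

The definitions give $R\le r\le R+sn/K$ and $W/s^{10}<R\le\sqrt n/s^9$. They also give $s^6\le\sqrt{M_1}\le\min\{n^{1/4},K\}/s^4$. Hence

$$s\alpha\le\gamma r\le1,\qquad \lambda\le s+s^{12}/\rho,\tag{1}$$

$$rs\sqrt{M_1}\le 2n/s^2,\qquad r\le 2n/s^9,\qquad QR\le n/s^{14}.\tag{2}$$

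For $d\in\{d_\ell,D_\ell\}$ we have

$$\frac{4\pi^2}{s^2M_1}\le d\,\omega_\ell^2\le\frac{4\pi^2}{s^2},\qquad D_\ell\,\omega_\ell^2\ge\frac{4\pi^2}{s^3}.\tag{3}$$

Let $J_1,\dots,J_L$ be disjoint index sets of size $N$. We write $d_H$ for Hamming distance and $B(u,k)$ for a ball in a graph.

**Lemma 4.** *There is a finite $\Delta$-regular graph $G$ of girth greater than $10R$ with the following structure. Each vertex $u$ has a string $\tau(u)$ over a finite alphabet, of a common length at most $n/2$, and phases $\theta_j(u)\in\omega_\ell\mathbb Z/2\pi\mathbb Z$ for $j\in J_\ell$.*

1. *Adjacent vertices satisfy $d_H(\tau(u),\tau(v))\le\lambda$.*
2. *If $d_H(\tau(u),\tau(v))\le r$, then $\mathrm{dist}(u,v)\le R$.*
3. *For uniformly random $u$, the phases on the tree $B(u,3R)$ are distributed as follows. The root phases are uniform. Along an edge $e$ directed away from $u$, the phase $\theta_j$ with $j\in J_\ell$ changes by $\xi_{e,j}\omega_\ell$, where $\xi_{e,j}$ is a uniform sign. All root phases and signs are independent.*

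The proof is in Appendix A.1.

A *$d$-segment of $u$* is a path of $d\ge1$ edges in $B(u,3R)$ directed away from $u$. It need not start at $u$. We write $e^-$ for the endpoint of an edge $e$ nearer to $u$.

**Definition 3.** A vertex $u$ is *typical* if the following hold for every layer $\ell$.

- **(T1)** $\sum_{j\in J_\ell}|\cos\theta_j(u)|\ge0.6N$, and at most $N/\ln n$ indices $j\in J_\ell$ have $|\cos\theta_j(u)|\le s^{-1/4}$.
- **(T2)** For every $d$, every $d$-segment from $w$ to $z$, and every $J\subseteq J_\ell$ with $|J|\ge R$,
$$\sum_{j\in J}|\cos\theta_j(z)-\cos\theta_j(w)|\le|J|\,\omega_\ell\sqrt d\,\ln n .$$
- **(T3)** If an edge set $E$ is a union of at most $Q$ segments, then
$$\sum_{j\in J_\ell}\Big|\sum_{e\in E}\xi_{e,j}\sin\theta_j(e^-)\Big|\le2N\sqrt{|E|}.$$
- **(T4)** Suppose $\ell\ge2$, and let $Z\subseteq B(u,3R)$ consist of at most $Q$ vertices within distance $D_{\ell-1}$ of $u$. Then at most $N/\ln n$ indices $j\in J_\ell$ have $|\cos\theta_j(z)-\cos\theta_j(u)|>s^{-1/3}$ for some $z\in Z$.

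**Lemma 5.** *A uniformly random vertex is typical with probability $1-o(1)$.*

The proof is in Appendix A.2.

### 3.2 Flat Segments

Fix a layer $\ell$ and write $\omega=\omega_\ell$. For $y\in\{\pm1\}^{J_\ell}$, define the correlation of $y$ with a vertex $z$ by

$$C_y(z)=\sum_{j\in J_\ell}y_j\cos\theta_j(z).$$

We call $y$ *aligned with $u$* if $C_y(u)\ge N/2$. For a path $P$ of length $d$ from $w$ to $z$, define the *margin*

$$m_y(P)=\min\Big\{C_y(z)-\frac N3,\ \ C_y(z)-C_y(w)+\frac{Nd\omega^2}{20}\Big\}.$$

We call $P$ *flat* if $m_y(P)>0$. A large correlation normally decays as one walks outward, and a flat segment is one along which it fails to do so. No choice of $y$ can produce many of them.

**Lemma 6.** *Let $u$ be typical, let $d\in\{d_\ell,D_\ell\}$, and let $y$ be arbitrary. Any family of pairwise edge-disjoint flat $d$-segments of $u$ has fewer than $q=\lceil1600/(d\omega^2)\rceil$ members. Moreover $q\le Q$, and $q=O(s^3)$ when $d=D_\ell$.*

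*Proof.* The bounds on $q$ follow from (3). Suppose there are $q$ such segments.

Each segment ends at a vertex of correlation greater than $N/3$. By (T2) with $J=J_\ell$ and by (3), every vertex $x$ on it has

$$C_y(x)\ge N/3-N\omega\sqrt d\ln n\ge N/4 .$$

For an outward edge $e$ from $x$ to $x'$, the addition formula for the cosine gives

$$C_y(x')-C_y(x)=-(1-\cos\omega)\,C_y(x)-\sin\omega\sum_j y_j\xi_{e,j}\sin\theta_j(x).$$

Sum this over all $qd$ edges. Flatness bounds the sum from below. Property (T3) and the inequality $1-\cos\omega\ge0.4\omega^2$ bound it from above. Thus

$$-\frac{Nqd\omega^2}{20}<-\frac{Nqd\omega^2}{10}+2N\omega\sqrt{qd}.$$

This gives $qd\omega^2<1600$, a contradiction. ∎

### 3.3 Readings

Given a string $x$ and a vector $y\in\{\pm1\}^{J_\ell}$, we use $x$ to locate a ball in $G$ and $y$ to locate a vertex in that ball. The *cost* of obtaining the vertex $z$ in this way is

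$$H_\ell(z;x,y)=\min\Big\{d_H(x,\tau(v))+d_H(y,y')\ :\ z\text{ maximizes }C_{y'}\text{ on }B(v,R)\Big\}.$$

The minimum is over vertices $v$ and sign vectors $y'$, and is $\infty$ if no pair qualifies. For layer $0$ there is no $y$, and we put $H_0(z;x)=d_H(x,\tau(z))$. A finite cost changes by at most $1$ when one coordinate of $(x,y)$ changes.

When $x=\tau(u)$, we call $z$ a *reading of layer $\ell$* if its cost is less than $r$. Some reading always has cost zero.

**Lemma 7.** *Let $u$ be typical, let $\ell\ge1$, and let $y$ be aligned with $u$. Every reading $z$ of layer $\ell$ lies in $B(u,2R)$. If $d\in\{d_\ell,D_\ell\}$ and $\mathrm{dist}(u,z)\ge d$, then the last $d$ edges of the path from $u$ to $z$ have margin at least $Nd\omega^2/40$.*

*Proof.* Take $v,y'$ witnessing a cost less than $r$. By Lemma 4(2), $u\in B(v,R)$. So $z\in B(u,2R)$, and the entire path from $u$ to $z$ lies in the subtree $B(v,R)$. Therefore $C_{y'}(z)\ge C_{y'}(w)$ for every $w$ on that path.

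Taking $w=u$ gives $C_y(z)\ge C_y(u)-4r\ge N/2-4r$. By (2) and (3), the first term in the margin is large enough.

Now let $w$ be the vertex $d$ edges before $z$. Apply (T2) to a set of exactly $r$ coordinates containing all those where $y$ and $y'$ differ. This gives

$$C_y(z)-C_y(w)\ge-2r\omega\sqrt d\ln n\ge-Nd\omega^2/40 .$$

The last step holds because (2) and (3) give $r\ln n/(N\omega\sqrt d)=O(\ln n/s^2)$. ∎

There may be exponentially many readings. However, they lie in few small clusters, so most phases of the next layer are nearly constant on them.

**Lemma 8.** *Let $u$ be typical. Suppose that either $\ell=0$, or else $1\le\ell<L$, the vector $y$ is aligned with $u$, and all readings of layer $\ell$ are at distance less than $D_\ell$ from $u$. Then for all but $2N/\ln n$ indices $j\in J_{\ell+1}$, the value $\cos\theta_j(z)$ has the same nonzero sign as $\cos\theta_j(u)$ at every reading $z$.*

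*Proof.* If $\ell=0$, every reading lies in $B(u,R)$. Its phases in layer $1$ differ from those of $u$ by at most $R\omega_1=2\pi/s$. Now apply (T1).

If $\ell\ge1$, consider the final $d_\ell$-segments of the paths from $u$ to the readings at distance at least $d_\ell$. Choose a maximal edge-disjoint family of these segments, and let $Z$ be the set of their far endpoints. By Lemmas 6 and 7, $|Z|\le Q$.

By maximality, every reading is within distance $2d_\ell$ of $Z\cup\{u\}$. Over that distance a phase of layer $\ell+1$ changes by at most $2d_\ell\omega_{\ell+1}=4\pi/s$. Outside the exceptional sets in (T1) and (T4), every reading $z$ therefore satisfies

$$|\cos\theta_j(z)-\cos\theta_j(u)|\le s^{-1/3}+4\pi/s<s^{-1/4}<|\cos\theta_j(u)| .\qquad∎$$

## 4 The Lower Bound

The proof confronts the mediator with a choice at each layer. If the layer's readings stay near the true vertex, equilibrium forces the next layer to encode that vertex more finely. The last layer distinguishes adjacent vertices, which violates robustness.

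The mediator could instead let the readings stray. But a stray reading points toward only a few neighbors of the true vertex, and away from all the others. Payoffs can detect this direction, and across a typical edge it would have to reverse. This also violates robustness.

### 4.1 The Game

We define a type profile $t(u)$ for each vertex $u$ of $G$. There are three kinds of players. Any remaining players have one action and utility zero.

**Data players.** There is one for each coordinate of $\tau$. In $t(u)$, data player $i$ has menu $\{\tau_i(u)\}$ and utility zero. We write $x$ for the data players' actions.

**Responders.** These are the players in $J_1,\dots,J_L$. They have actions $\pm1$, and their types never change. We write $y^\ell$ for the actions of layer $\ell$. For $0\le\ell<L$ and $j\in J_{\ell+1}$, define

$$\phi_j(a)=\max\Big\{0,\ 1-\frac1r\min_{z:\ \cos\theta_j(z)>0}H_\ell(z;x,y^\ell)\Big\},$$

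$$u_j(a)=\frac12+\gamma r\,a_j\Big(\phi_j(a)-\frac12\Big).$$

The signal $\phi_j$ does not depend on $a_j$, and one action changes it by at most $1/r$. So $u_j$ is $\gamma$-sensitive, and it lies in $[0,1]$ by (1).

**Watchers.** Put $\kappa=s^{-4}$. For a layer $\ell\ge1$ and an ordered edge $(v,u)$, let $\mathcal P_\ell(v,u)$ be the set of $D_\ell$-segments of $v$ whose far endpoint is reached from $v$ through the edge $vu$. Define the *test*

$$g_{\ell,v,u}(a)=\min\Big\{\kappa,\ \frac1{4n}\max\Big(0,\max_{P\in\mathcal P_\ell(v,u)}m_{y^\ell}(P)\Big)\Big\}.$$

The test is zero if $\mathcal P_\ell(v,u)$ is empty. It depends only on responders' actions. One action changes a margin by at most $4$, so the test is $1/n$-sensitive. By (3), it equals $\kappa$ whenever some $P\in\mathcal P_\ell(v,u)$ has margin at least $ND_\ell\omega_\ell^2/40$.

Each edge has $2L$ tests. Properly color the edges of $G$ with $2\Delta$ colors, and assign $4L$ watchers to each color. Every watcher has a single action.

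In $t(u)$, for each edge $e$ at $u$, the watchers of $e$'s color hold the utilities $g$ and $1-g$, as $g$ ranges over the tests of $e$. The assignment of these utilities is the same at both endpoints of $e$. All other watchers have utility zero.

We use at most $n/2+n/4+8L\Delta\le n$ players. The type set of each data player and watcher consists of all her possible singleton menus, each paired with any of the utilities $0$, $g$ and $1-g$. The game is finite and $\gamma$-sensitive.

For the rest of the proof, suppose that $\mathcal M$ is $\alpha$-accurate and $(f,\eta)$-robust, and that

$$\eta\le n^{-c}\min\{1,f\rho\}.\tag{4}$$

Unless stated otherwise, probabilities refer to a uniformly random vertex $u$ and to $a\sim\mathcal M(t(u))$. We use two events:

- $\mathsf{Al}_\ell$ is the event that $y^\ell$ is aligned with $u$.
- $\mathsf{Far}_\ell$ is the event that some reading of layer $\ell$ is at distance at least $D_\ell$ from $u$.

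### 4.2 Robustness Keeps Readings Close

**Lemma 9.** *For every edge $uv$ and every test $g$ of that edge,*

$$\big|\mathbb E_{\mathcal M(t(u))}[g]-\mathbb E_{\mathcal M(t(v))}[g]\big|=o(\kappa).$$

*Proof.* Let $t$ be any profile in which each player has her type from $t(u)$ or from $t(v)$. Let $F$ be a nonempty set of at most $\lceil f/2\rceil$ players whose types differ between these two profiles. Then $F$ contains no responder and no watcher of $uv$. We claim that

$$\big|\mathbb E_{\mathcal M(t)}[g]-\mathbb E_{\mathcal M(\bot_F,t_{-F})}[g]\big|\le\eta.\tag{5}$$

- Under (a), join to $F$ the watcher with utility $g$, who participates and obeys. This coalition has at most $f$ members, so she gains at most $\eta$. The watcher with utility $1-g$ gives the other direction.
- Under (b), neither of these two watchers loses more than $\eta$ when $F$ opts out.
- Under (c), replace the utility of one member of $F$ by $g$ or by $1-g$. This changes neither distribution in (5). In both cases that member gains at most $\eta$ when $F$ opts out.

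If two such profiles differ only on $F$, they give the same input $(\bot_F,t_{-F})$. By (5), their expectations of $g$ differ by at most $2\eta$.

The profiles $t(u)$ and $t(v)$ differ in at most $\lambda+8L\Delta$ players. Change these players in blocks of size at most $\lceil f/2\rceil$. By (1) and (4), the total change in the expectation of $g$ is at most

$$2\eta\Big(1+\frac{2(\lambda+8L\Delta)}f\Big)=O\Big(\frac{\eta\,s^{12}}{\min\{1,f\rho\}}\Big)=O(s^{-8}).\qquad∎$$

**Lemma 10.** *For $1\le\ell<L$, we have $\Pr[\mathsf{Al}_\ell\cap\mathsf{Far}_\ell]=o(1)$. Moreover, $\Pr[\mathsf{Al}_L]=o(1)$.*

*Proof.* Choose an ordered edge $(v,u)$ uniformly. Since $G$ is regular, each endpoint is uniform.

Fix a typical $v$ and any action profile. For different neighbors $u$, the segments in $\mathcal P_\ell(v,u)$ lie in different branches at $v$, so they are edge-disjoint. By Lemma 6, the test $g_{\ell,v,u}$ is positive for only $O(s^3)$ of the $s^4$ neighbors.

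Together with Lemma 5, this shows that $g_{\ell,v,u}$ has average value $o(\kappa)$ under $\mathcal M(t(v))$. Lemma 9 transfers this bound to the other endpoint:

$$\mathbb E_{(v,u)}\ \mathbb E_{a\sim\mathcal M(t(u))}[g_{\ell,v,u}(a)]=o(\kappa).\tag{6}$$

Let $\ell<L$. Suppose $u$ is typical and both $\mathsf{Al}_\ell$ and $\mathsf{Far}_\ell$ occur. Take a reading $z$ at distance at least $D_\ell$. By Lemma 7, the final $D_\ell$-segment of the path from $u$ to $z$ lies in $B(u,2R)$ and has margin at least $ND_\ell\omega_\ell^2/40$.

This segment belongs to $\mathcal P_\ell(v,u)$ for every neighbor $v$ of $u$ except the one toward $z$. So $g_{\ell,v,u}=\kappa$ for at least $\Delta-1$ neighbors. The first claim follows from (6) and Lemma 5.

Now let $\ell=L$, so that $D_L=1$. Suppose $u$ is typical and $y=y^L$ is aligned with $u$. Every neighbor $v$ has $C_y(v)\ge N/2-N\omega_L>N/3$. By Lemma 6, the edge from $u$ to $v$ fails to be flat for all but $O(s^3)$ neighbors. For each such neighbor,

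$$C_y(v)-C_y(u)\le-N\omega_L^2/20 .$$

The reversed edge, from $v$ to $u$, then has margin at least $N\omega_L^2/20$. It belongs to $\mathcal P_L(v,u)$, so $g_{L,v,u}=\kappa$. The second claim follows from (6) and Lemma 5. ∎

### 4.3 Equilibrium Refines the Position

**Lemma 11.** *We have $\Pr[\mathsf{Al}_1]=1-o(1)$. For $1\le\ell<L$,*

$$\Pr[\neg\mathsf{Al}_{\ell+1}]\le40\Pr[\neg\mathsf{Al}_\ell\cup\mathsf{Far}_\ell]+o(1).$$

*Proof.* Let $0\le\ell<L$ and $j\in J_{\ell+1}$. Put $b_j=1$ if $\cos\theta_j(u)>0$, and $b_j=-1$ otherwise. Call the signal of $j$ *correct* if $\phi_j-1/2=b_j/2$.

Given $u$, the action $b_j$ is fixed. Accuracy and (1) therefore give

$$\mathbb E\big[(b_j-a_j)(\phi_j-\tfrac12)\big]\le\frac{\alpha}{\gamma r}\le\frac1s .$$

The integrand equals $\mathbf 1[a_j\ne b_j]$ when the signal is correct, and it is always at least $-1$. Hence

$$\Pr[a_j\ne b_j]\le1/s+2\Pr[\text{the signal of }j\text{ is incorrect}].\tag{7}$$

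Suppose $\cos\theta_j$ has sign $b_j$ at every reading of layer $\ell$. Then the signal is correct. Indeed, if $b_j=1$, a reading of cost zero gives $\phi_j=1$. If $b_j=-1$, every vertex with positive cosine has cost at least $r$, so $\phi_j=0$.

Put $p=0$ if $\ell=0$, and $p=\Pr[\neg\mathsf{Al}_\ell\cup\mathsf{Far}_\ell]$ otherwise. By Lemmas 5 and 8, the expected fraction of incorrect signals in layer $\ell+1$ is at most $p+o(1)$. By (7), the expected fraction of its players with $a_j\ne b_j$ is at most $2p+o(1)$.

If $u$ is typical and this fraction is at most $1/20$, then (T1) gives $C_{y^{\ell+1}}(u)\ge0.6N-N/10=N/2$. Markov's inequality completes the proof. ∎

### 4.4 Completing the Proof

*Proof of Theorem 1.* Assume (4). Lemma 11 and the first part of Lemma 10 give

$$\Pr[\neg\mathsf{Al}_1]=o(1),\qquad \Pr[\neg\mathsf{Al}_{\ell+1}]\le40\Pr[\neg\mathsf{Al}_\ell]+o(1).$$

Since $L=O(1)$, it follows that $\Pr[\mathsf{Al}_L]=1-o(1)$. This contradicts the second part of Lemma 10. So (4) fails. Finally, $\rho=\min\{\gamma\sqrt n/\alpha,\ \gamma^3n^2/\alpha^3\}$. ∎

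*Proof of Corollary 2.* The upper bound is Proposition 3, and is trivial when $f\gamma\sqrt n>1$. For the lower bound, let

$$x_0=\min\{1,\ (f\gamma\sqrt n)^{1/2},\ (f\gamma^3n^2)^{1/4}\}.$$

Apply Theorem 1 with $\alpha=n^{-c}x_0$. Each term in its minimum is at least $x_0$, so $\eta>n^{-c}x_0$. Since $c$ is arbitrary, $\mathrm{err}(n,\gamma,f)\ge n^{-o(1)}x_0$.

If $f\le2\gamma n$, then $f\gamma^3n^2\ge(f\gamma\sqrt n)^2/2$. If $\gamma\ge n^{-3/4}$, then $f\gamma^3n^2\ge f\gamma\sqrt n$. In either case, dropping the third term changes $x_0$ by at most a constant factor. ∎

## A Proofs

We use three standard facts.

- For every degree at least $2$, there are finite regular graphs of arbitrarily large girth [6].
- *The Local Lemma* [5, 7]. Suppose each of finitely many events has probability at most $p$ and is mutually independent of all but at most $D$ of the others. If $ep(D+1)\le1$, then with positive probability none occurs.
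- *Azuma's inequality* [7]. A sum of $m$ martingale differences in $[-1,1]$ exceeds $x>0$ with probability at most $e^{-x^2/2m}$.

### A.1 Proof of Lemma 4

Start with a $\Delta$-regular graph $G_0$ of girth greater than $10R$, and orient its edges arbitrarily. We take two covers of $G_0$. Covers preserve degree and do not decrease girth. The resulting graphs need not be connected.

**Phases.** A vertex of $G_1$ is a triple $(v,\sigma,\theta)$. Here $v\in V(G_0)$, the array $\sigma$ assigns a sign $\sigma_{e,j}$ to each edge $e$ of $G_0$ and each index $j$, and $\theta$ is any vector of phases.

For each oriented edge $e=(v,v')$, join $(v,\sigma,\theta)$ to $(v',\sigma,\theta')$, where $\theta'_j=\theta_j+\sigma_{e,j}\omega_\ell$ for $j\in J_\ell$. Distinct edges in a ball of radius $3R$ project to distinct edges of $G_0$. So property 3 holds in $G_1$.

**Colors.** Let $k=\lfloor n/2\lambda\rfloor$. By (2), $k\ge n/4\lambda$. We color the edges of $G_1$ with $k$ colors so that every path of $R$ edges has more than $R/s$ colors.

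Color the edges independently and uniformly. A given path fails with probability at most

$$k^{R/s}\Big(\frac{R}{sk}\Big)^R\le\Big(\frac{8r}{n}\Big)^R,$$

since $k^{1/s}\le2$ and $\lambda R/s=r$. Each path shares an edge with at most $R^2\Delta^R$ others. By (2), $\Delta r/n=O(s^{-5})$, so the Local Lemma gives the coloring.

**Strings.** Following [2, 13], let $G$ have vertices $(v,\chi)$ with $v\in V(G_1)$ and $\chi\in\mathbb F_2^{E(G_1)}$. For each edge $e=vv'$ of $G_1$, join $(v,\chi)$ to $(v',\chi+\mathbf 1_e)$. The phases are inherited from $G_1$. A uniform vertex of $G$ projects to a uniform vertex of $G_1$, so property 3 persists.

The string $\tau(v,\chi)$ has $\lambda$ coordinates for each color. Each coordinate records two things: the connected component of $(v,\chi)$ in $G$, and the restriction of $\chi$ to the edges of that color. Crossing an edge changes only the coordinates of one color. This proves property 1.

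For property 2, suppose the strings of $(v,\chi)$ and $(v',\chi')$ differ in at most $r$ coordinates. Since $r<k\lambda$, they agree somewhere, so the two vertices lie in the same component.

Project a walk between them to $G_1$. The edges it uses an odd number of times form the set $\chi+\chi'$. The odd-degree vertices of this edge set are exactly $v$ and $v'$, or there are none if $v=v'$.

The edge set has at most $r/\lambda=R/s$ colors. It therefore contains no path of $R$ edges and, by the girth bound, no cycle. A forest with at most two odd-degree vertices is a single path or has no edges. So $\chi+\chi'$ is a path from $v$ to $v'$ with fewer than $R$ edges, possibly none. Its lift from $(v,\chi)$ ends at $(v',\chi')$. ∎

### A.2 Proof of Lemma 5

Use the distribution in Lemma 4(3). Since $L=O(1)$, it suffices to treat one layer. The ball $B(u,3R)$ has at most $\Delta^{4R}\le n^R$ vertices, and at most $n^R$ segments. By (2), there are $e^{o(N)}$ families of at most $Q$ vertices or segments.

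**(T1).** The root phases are independent and uniform on a grid of at least $s$ points. So $\mathbb E|\cos\theta_j(u)|=2/\pi+o(1)$, and $\Pr[|\cos\theta_j(u)|\le s^{-1/4}]=O(s^{-1/4})$. Chebyshev's inequality gives the first assertion, and Markov's inequality gives the second.

**(T2).** Fix a $d$-segment $P$ and a set $J$ of size $m\ge R$. The left side of (T2) is at most $\omega_\ell\sum_{j\in J}|\sum_{e\in P}\xi_{e,j}|$. Take a union bound over the signs of the inner sums and apply Azuma's inequality. The failure probability is at most $2^me^{-m\ln^2n/2}$. Summing over segments and sets gives

$$\sum_{m\ge R}n^R(2n)^me^{-m\ln^2n/2}=o(1).$$

**(T3).** Fix a nonempty $E$ and signs $\epsilon_j$. Reveal the root phases, and then the variables $\xi_{e,j}$ in order of depth. The phase $\theta_j(e^-)$ is known before $\xi_{e,j}$ is revealed. Thus

$$\sum_{j\in J_\ell}\sum_{e\in E}\epsilon_j\,\xi_{e,j}\sin\theta_j(e^-)$$

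is a sum of $N|E|$ martingale differences in $[-1,1]$. It exceeds $2N\sqrt{|E|}$ with probability at most $e^{-2N}$. Take a union bound over the $2^N$ sign vectors and the $e^{o(N)}$ choices of $E$.

**(T4).** Fix $Z$. We have $D_{\ell-1}\omega_\ell^2=4\pi^2/s$. By Azuma's inequality, each index $j$ is exceptional with probability at most

$$p=2Q\exp\big(-s^{1/3}/8\pi^2\big).$$

These events are independent across $j$. More than $N/\ln n$ of them occur with probability at most $2^Np^{N/\ln n}\le e^{-N}$. A union bound over the $e^{o(N)}$ choices of $Z$ completes the proof. ∎
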